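# Sharp Damping Thresholds for the Mixed-Type Splitting Method Beyond Unique Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-type splitting (MTS) method for $Ax-|x|=b$ is known to converge when $A$ is an $M$-matrix whose smallest real eigenvalue exceeds 1. It has also been reported to work below this value, where the equation may have several solutions. We determine exactly how much damping it needs there. Consider all $M$-matrices with smallest real eigenvalue at least $\tau$, where $0<\tau<1$, and generic solvable right-hand sides. Let the auxiliary matrices be $D_1=\delta I+\alpha D$ and $L_1=\theta L$, where $D$ and $-L$ are the diagonal and strictly lower triangular parts of $A$, $\delta,\alpha\ge0$ and $0\le\theta\le1$. Only the least solution can be attracting, and it always is if and only if $\delta+\alpha\tau>(1-\tau)/2$. Almost every initial guess always gives a convergent or an unbounded sequence if and only if $\delta+\alpha\tau\ge1$. Below this second threshold we construct attracting cycles, however close $\tau$ is to 1. For the under-relaxed SOR and AOR methods, the two conditions read $\omega<2\tau/(1+\tau)$ and $\omega\le\tau/(1+\tau)$.

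**AMS Subject Classification:** 65H10; 65F10; 90C33.

**Keywords and Phrases:** Absolute value equations, mixed-type splitting method, $M$-matrix, least solution, attracting cycle.

## 1 Introduction and background

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Its theory and its connection with linear complementarity are surveyed in [10].

Write $A=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and upper triangular. Fakharzadeh and Shams [7] proposed the mixed-type splitting (MTS) iteration

$$x^{(k+1)}=\Phi(x^{(k)}),\qquad \Phi(x)=M^{-1}(Nx+|x|+b), \tag{2}$$

where $M=D+D_1+L_1-L$ and $N=D_1+L_1+U$. The auxiliary matrix $D_1\ge0$ is diagonal, and $0\le L_1\le L$. For an $M$-matrix $A$, they proved global convergence when $T=M^{-1}(N+I)$ has spectral radius $\rho(T)<1$. Their comparison theorems favor small auxiliary matrices.

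Let $q(A)$ be the smallest real eigenvalue of $A$. Since $A-I=M-(N+I)$ is a regular splitting, $\rho(T)<1$ means exactly that $q(A)>1$ [14]. Other methods have been analyzed up to the boundary $q(A)=1$. Tang et al. [13] and Guo [9] treat the generalized Newton method when $A-I$ is a nonsingular or a suitable singular $M$-matrix. The hypothesis $\|A^{-1}\|_2\le1$ of Chen, Yu and Han [3] and the monotonicity hypothesis of Wang and Xia [15] also force $q(A)\ge1$ for an $M$-matrix. Cycles are known for the generalized Newton method [8], but its iteration map is discontinuous, unlike $\Phi$.

Two of the four experiments in [7] lie outside these results. In Examples 6.1 and 6.2 of that paper, $-1<q(A)<1$. There the Picard method fails, the Newton method usually fails, and MTS succeeds. This raises two questions. Which solution does MTS find when $q(A)<1$, and how small may its auxiliary matrices be?

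We answer both, with exact worst-case thresholds for the family

$$D_1=\delta I+\alpha D,\qquad L_1=\theta L,\qquad \delta,\alpha\ge0,\quad 0\le\theta\le1. \tag{3}$$

This family contains the choices used in [7]. It also contains the AOR method [11] with $0\le r\le\omega\le1$ and $\omega>0$, for which $\delta=0$, $\alpha=(1-\omega)/\omega$ and $\theta=1-r/\omega$.

Fix $0<\tau<1$. Let $A$ range over the $M$-matrices of all orders with $q(A)\ge\tau$. Let $b$ be regular in the sense of Definition 3.1, as almost every solvable $b$ is. Then (1) has a least solution $x_*$, every other solution is unstable, and the method behaves as follows.

| $d_0=\delta+\alpha\tau$ | AOR parameter | Behavior |
|---|---|---|
| $d_0\ge1$ | $\omega\le\frac{\tau}{1+\tau}$ | $x_*$ is attracting, and almost every orbit converges to it or is unbounded. |
| $\frac{1-\tau}2<d_0<1$ | $\frac{\tau}{1+\tau}<\omega<\frac{2\tau}{1+\tau}$ | $x_*$ is attracting, but some equations also have an attracting cycle. |
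| $d_0\le\frac{1-\tau}2$ | $\omega\ge\frac{2\tau}{1+\tau}$ | Some equations have an attracting cycle, and some have no attracting solution. |

The main result is the construction of the cycles. The examples satisfy $\rho(T)\le1/\tau$. Hence the condition $\rho(T)<1$ cannot be relaxed to $\rho(T)<1+\varepsilon$, even if one discards all unbounded orbits and a null set of initial guesses.

Several ingredients are classical. The least solution comes from the least element theory of $Z$-matrices [5]. The first row of the table uses the methods of monotone convex iterations [1, 12]. The local threshold rests on Cohen's convexity theorem [4], and the stability of the cycles on the small-gain argument of feedback theory [6].

Section 2 collects the facts that we use. Section 3 studies the least solution, and Section 4 gives the convergence results. Section 5 constructs the cycles and proves that both thresholds are sharp. Section 6 returns to the test problems of [7], and Section 7 concludes.

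## 2 Preliminaries

Inequalities are entrywise, $x^+=\max(x,0)$, and $\mathbf 1$ is the vector of ones. We write $S(x)$ for the diagonal matrix whose $i$th entry is $1$ if $x_i\ge0$ and $-1$ otherwise.

**Definition 2.1.** A $Z$-matrix is a real square matrix with nonpositive off-diagonal entries. It is an $M$-matrix if it has a nonnegative inverse. If $Z=sI-P$ with $P\ge0$, we put $q(Z)=s-\rho(P)$.

**Theorem 2.2.** *Let $Z$ be a $Z$-matrix.*

*i) $q(Z)$ is an eigenvalue with nonnegative left and right eigenvectors, which are positive if $Z$ is irreducible. It is continuous and nondecreasing in the entries of $Z$, and $q(Z)\le\min_i z_{ii}$.*

*ii) $Z$ is an $M$-matrix if and only if $q(Z)>0$. This holds if and only if $Zv>0$ for some $v\ge0$.*

*iii) If $Zv\ge cv$ with $v>0$, then $q(Z)\ge c$. If $Zv\le0$ with $0\ne v\ge0$, then $q(Z)\le0$.*

*iv) With the off-diagonal entries fixed, $q(Z)$ is a concave function of the diagonal.*

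**Proof.** See [2] for i)–iii) and [4] for iv). □

**Definition 2.3.** A point of least period $p$ under $\Phi$ is *attracting* if it is an asymptotically stable fixed point of $\Phi^p$. For $p\ge2$, its orbit is then an *attracting cycle*.

If no point of a periodic orbit has a zero component, then $\Phi^p$ is affine near each of these points. In that case the orbit is attracting exactly when the Jacobian of $\Phi^p$ has spectral radius less than 1.

## 3 The MTS method and the least solution

In Sections 3 and 4, $A$ is a $Z$-matrix with positive diagonal and $q(A)>-1$. The diagonal matrix $D_1\ge0$ and the matrix $0\le L_1\le L$ are arbitrary. Both $A+I$ and $M$ are then $M$-matrices.

**Definition 3.1.** The vector $b$ is *strictly feasible* if $Ay-|y|>b$ for some $y$. It is *regular* if, in addition, no solution of (1) has a zero component.

**Lemma 3.2.** *If $Ay-|y|\ge b$ for some $y$, then (1) has a solution $x_*$ with $x_*\le y$ for every such $y$. Almost every $b$ for which (1) is solvable is regular.*

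**Proof.** The solutions are the fixed points of the continuous monotone map $\Psi(x)=(A+I)^{-1}(2x^++b)$. Put $z=(A+I)^{-1}b$. Then $z\le\Psi(z)$ and $z\le\Psi(y)\le y$. Thus $\Psi^k(z)$ increases to a solution below every such $y$.

Since $Ay-|y|$ is concave in $y$, it follows that the solvable vectors $b$ form a convex set. Its boundary has measure zero, and its interior points are strictly feasible. The vectors $b$ that admit a solution with a zero component lie in finitely many hyperplanes. □

If $\bar x$ is a solution and $S=S(\bar x)$, then $Sx\le|x|$ gives

$$(A-S)(x-\bar x)\ge Ax-|x|-b\qquad\text{for all }x. \tag{4}$$

**Lemma 3.3.** *If $S$ is diagonal and $q(A-S)<0$, then $M^{-1}(N+S)$ has an eigenvalue $\lambda>1$ with an eigenvector $v\ge0$.*

**Proof.** For $\lambda\ge1$, the matrix $Z_\lambda=\lambda M-N-S$ is a $Z$-matrix. We have $q(Z_1)<0$, while $q(Z_\lambda)/\lambda\to q(M)>0$ as $\lambda\to\infty$. So $q(Z_\lambda)=0$ for some $\lambda>1$, and Theorem 2.2 i) gives $v$. □

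**Theorem 3.4.** *Let $b$ be strictly feasible. Then $A-S(x_*)$ is an $M$-matrix. Every solution other than $x_*$ is an unstable fixed point of (2), for every choice of the auxiliary matrices.*

**Proof.** Let $Ay-|y|>b$. By (4), $(A-S(x_*))(y-x_*)>0$. Since $y\ge x_*$, the first claim follows.

Let $\bar x\ne x_*$ be a solution and $S=S(\bar x)$. If $q(A-S)>0$, then (4) with $x=x_*$ gives $x_*\ge\bar x$, which is impossible. If $q(A-S)=0$, take $x=y$ in (4) and multiply by a nonnegative left null vector of $A-S$. This gives $0>0$.

Hence $q(A-S)<0$. With $\lambda$ and $v$ from Lemma 3.3, we have $\Phi(\bar x+tv)=\bar x+\lambda tv$ for all small $t\ge0$. So $\bar x$ is unstable. □

**Remark 3.5.** Unbounded orbits cannot be avoided when $q(A)<1$. Lemma 3.3 with $S=I$ gives $\rho(T)>1$, and $\Phi(x)\ge Tx+M^{-1}b$. If $w\ge0$ is a left Perron vector of $T$, then $w^Tx^{(k)}\to\infty$ whenever $w^Tx^{(0)}$ is large enough.

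## 4 Convergence analysis

For local convergence, the condition $q(A)>1$ can be replaced by $q(A+2D_1)>1$.

**Theorem 4.1.** *If $q(A+2D_1)>1$, then $x_*$ is attracting for every regular $b$. The converse holds if the off-diagonal entries of $A$ define a bipartite graph and $L_1=L$.*

**Proof.** Put $S=S(x_*)$. Suppose that $M^{-1}(N+S)v=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$, and let $t=\operatorname{Re}\lambda^{-1}\in[-1,1]$.

The matrix $M-\lambda^{-1}(N+S)$ annihilates $v$. Its diagonal has real part $D+D_1-t(D_1+S)$, and its off-diagonal part is bounded in modulus by $L+U$. Therefore $Z|v|\le0$, where

$$Z=A+D_1-t(D_1+S)=\frac{1+t}2(A-S)+\frac{1-t}2(A+2D_1+S).$$

Thus $q(Z)\le0$. However, $q(A-S)>0$ by Theorem 3.4, and $q(A+2D_1+S)\ge q(A+2D_1)-1>0$. Theorem 2.2 iv) gives $q(Z)>0$, a contradiction.

For the converse, suppose $q(A+2D_1)\le1$. The vectors $b$ with $(A+I)^{-1}b<0$ form a nonempty open set, and for them $x_*=(A+I)^{-1}b$. Choose a regular one. The Jacobian at $x_*$ is $M^{-1}(N-I)$.

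Since the graph is bipartite and $L_1=L$, a diagonal change of signs makes $sM+N-I$ similar to the $Z$-matrix

$$s(D+D_1)+D_1-I-L-U.$$

The value of $q$ at this matrix is nonpositive for $s=1$ and positive for large $s$. So the matrix is singular for some $s\ge1$, and the Jacobian has the eigenvalue $-s$. □

With more damping, the result becomes global.

**Theorem 4.2.** *Let $D_1\ge I$ and $Ay-|y|>b$. The set $\Omega$ of initial guesses whose orbits are bounded above is convex. Iteration (2) converges linearly to $x_*$ from every $x^{(0)}\le y$ and from every interior point of $\Omega$. In particular, almost every orbit converges to $x_*$ or is unbounded.*

**Proof.** We have $\Phi(x)=M^{-1}((N-I)x+2x^++b)$ with $N-I\ge0$. So $\Phi$ and all its iterates are monotone and entrywise convex, and $\Omega$ is convex.

Put $g=y-\Phi(y)=M^{-1}(Ay-|y|-b)>0$ and $w=y-x_*$. Then $w\ge g>0$, and $\Phi(y)\le x_*+\lambda w$ for some $\lambda\in(0,1)$. Convexity along the line through $x_*$ and $y$ gives

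$$\Phi(x_*+tw)\le x_*+\lambda tw\quad(0\le t\le1),\qquad \Phi(x_*-tw)\ge x_*-\lambda tw\quad(t\ge0).$$

By monotonicity, every orbit that starts below $y$ converges linearly to $x_*$.

Now let $x$ be interior to $\Omega$. Write $x=y+t(z-y)$ with $z\in\Omega$ and $0<t<1$. Choose $R>0$ with $\Phi^k(z)-y\le Rg$ for all $k$, and put $t_k=\max\{0,\,t-k(1-t)/R\}$. We claim that

$$\Phi^k(x)\le y+t_k(\Phi^k(z)-y).$$

This holds for $k=0$. If it holds for $k$, then

$$\Phi^{k+1}(x)\le y+t_k(\Phi^{k+1}(z)-y)-(1-t_k)g.$$

Since $(t_k-t_{k+1})(\Phi^{k+1}(z)-y)\le(1-t)g\le(1-t_k)g$, it holds for $k+1$.

Eventually $t_k=0$, so the orbit passes below $y$. The last assertion follows because the boundary of a convex set has measure zero. □

**Remark 4.3.** For symmetric $A$, the classical Ostrowski–Reich energy argument [14] excludes cycles with less damping. Put

$$E(x)=\tfrac12x^TAx-\tfrac12x^T|x|-b^Tx,\qquad W=D+2D_1+L_1+L_1^T-I.$$

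With $h=\Phi(x)-x$ we have $\nabla E(x)=-Mh$, and hence

$$E(\Phi(x))\le E(x)-h^TMh+\tfrac12h^T(A+I)h=E(x)-\tfrac12h^TWh.$$

If $W$ is positive definite, the residual therefore tends to zero along every bounded orbit. This is the case when $q(A+2D_1)>1$, because $h^TWh\ge|h|^T(A+2D_1-I)|h|$.

## 5 Attracting cycles and sharpness of the thresholds

Remark 4.3 suggests that little damping should be needed when $q(A)$ is close to 1. Without symmetry this is false.

**Theorem 5.1.** *Let $0<\tau<1$, and let the parameters in (3) satisfy $\delta+\alpha\tau<1$. For every sufficiently large odd $p$, there exist an irreducible $M$-matrix $A$ and a regular $b$ such that $q(A)\ge\tau$, $\rho(T)\le1/\tau$, and iteration (2) has an attracting cycle of period $p$.*

We build a loop of unknowns that carries a slow wave. Unknowns that stay positive sustain the wave while keeping $q(A)\ge\tau$, but they also amplify perturbations.

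To remove the perturbations, we feed the wave to two unknowns that emit different pulses but have the same linearization. A filter then suppresses their common part and keeps their difference as a fast wave. This step uses $\delta+\alpha\tau<1$. A third unknown converts the fast wave back into a slow one.

### 5.1 The iteration as a network

For $a>\tau$, put

$$d(a)=\delta+\alpha a,\qquad f_a(t)=\frac{d(a)t+|t|}{a+d(a)},\qquad \gamma_a=\frac{a+d(a)}{a-\tau}.$$

Consider nodes $0,1,\dots,m$ that obey

$$\begin{aligned}
x_i(k+1)&=f_{a_i}(x_i(k))+\sum_{j<i}w_{ij}x_j(k)+c_i\qquad(1\le i\le m),\\
x_0(k+1)&=f_{a_0}(x_0(k))+(1-\theta)x_m(k+1)+\theta x_m(k)+c_0.
\end{aligned} \tag{5}$$

Here $w_{ij}\ge0$, and every node lies on a path of positive weights from $0$ to $m$. We call $\sum_jw_{ij}x_j$ the *input* of node $i$. Define

$$v_0=1,\qquad v_i=\gamma_{a_i}\sum_{j<i}w_{ij}v_j,\qquad \Gamma=\gamma_{a_0}v_m.$$

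Thus $\Gamma$ is the sum, over all paths from $0$ to $m$, of the product of the weights and the factors $\gamma_{a_i}$ on the path.

**Lemma 5.2.** *If $\Gamma\le1$, then (5) is iteration (2), with the choice (3), for an irreducible $M$-matrix $A$ satisfying $q(A)\ge\tau$ and $\rho(T)\le1/\tau$.*

**Proof.** Order the unknowns as $m,m-1,\dots,0$. Put $w_{0m}=1$, and let all weights not yet defined be zero. Set

$$a_{ii}=a_i,\qquad a_{ij}=-(a_i+d(a_i))w_{ij}\quad(i\ne j),\qquad b_i=(a_i+d(a_i))c_i.$$

The only nonzero entry below the diagonal is $a_{0m}$. Multiplying the equation of node $i$ by $a_i+d(a_i)$ therefore gives (2). The path condition makes $A$ irreducible and $v$ positive.

The components $i\ge1$ of $(A-\tau I)v$ vanish, and component $0$ equals $(a_0-\tau)(1-\Gamma)\ge0$. So $q(A)\ge\tau$. Finally, $\tau(N+I)v\le(N+\tau I)v\le Mv$, which gives $Tv\le v/\tau$. □

### 5.2 The building blocks

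We write $\simeq$ for equality of sequences up to an additive constant. For a $p$-periodic sequence $y$ and a $p$th root of unity $\chi$, put

$$\hat y(\chi)=\frac1p\sum_{k=0}^{p-1}y(k)\chi^{-k}.$$

We use three values of $a$.

- **Delays.** If $\alpha>0$, let $a_*=(1-\delta)/\alpha>\tau$ and $\gamma_*=\gamma_{a_*}$. Then $f_{a_*}(t)=0$ for $t<0$. If $\alpha=0$, we temporarily allow $a_*=\infty$, with $f_\infty=0$ and $\gamma_*=1$. A *delay* is a node with $a=a_*$ that stays negative.

- **Alternators.** Choose $a_-\in(\tau,a_*)$ so that $\nu=(1-d(a_-))/(a_-+d(a_-))$ lies in $(0,1)$. Any $a_-$ close enough to $a_*$ will do. With $\eta=2/(a_-+d(a_-))$, we have $f_{a_-}(t)=-\nu t+\eta t^+$. Put $\gamma_-=\gamma_{a_-}$. An *alternator* is a node with $a=a_-$ that stays negative.

- **Amplifiers.** An *amplifier* is a node with $a=2$ that stays positive. Its slope $\sigma=(1+d(2))/(2+d(2))$ lies in $(0,1)$, and

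$$\gamma_2(1-\sigma)=\frac1{2-\tau}<1. \tag{6}$$

These nodes obey $x(k+1)=sx(k)+g(k)+c$, where $g$ is the input and $s=0$, $-\nu$ or $\sigma$. For a $p$-periodic input, this recursion has a unique $p$-periodic solution, and $\hat x(\chi)=\hat g(\chi)/(\chi-s)$ for $\chi\ne1$. Varying $c$ shifts the solution by an arbitrary constant. We always choose $c$ to give the node its required strict sign.

**Lemma 5.3 (selector).** *Let $y$ be real and $p$-periodic, and let $\chi\ne1$ be a $p$th root of unity with $\hat y(\chi)\ne0$. For every complex $C\ne0$, a network of delays turns $y$ into a sequence $\simeq\operatorname{Re}(C\chi^k)$. It acts as a convolution with positive weights of sum $\lambda=2|C/\hat y(\chi)|$, and contributes a factor of at most $\gamma_*^p\lambda$ to $\Gamma$.*

**Proof.** For $1\le j\le p$, put

$$w_j=\frac1p\Big(\lambda+\operatorname{Re}\frac{C\chi^j}{\hat y(\chi)}\Big)>0.$$

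Then $\sum_jw_j=\lambda$ and $\sum_jw_jy(k-j)=\lambda\hat y(1)+\operatorname{Re}(C\chi^k)$. A chain of $p-1$ delays and one summing delay produce this sum up to a constant. They contribute the factor $\sum_jw_j\gamma_*^j\le\gamma_*^p\lambda$. □

Let $e(k)=1$ if $p$ divides $k$, and $e(k)=0$ otherwise. Let $\psi$ be the $p$-periodic solution of $\psi(k+1)+\nu\psi(k)=\eta e(k)$. Then

$$\hat\psi(\chi)=\frac{\eta}{p(\chi+\nu)}\ne0\qquad\text{whenever }\chi^p=1. \tag{7}$$

**Lemma 5.4 (detector).** *Let $\chi$ be a primitive $p$th root of unity, and let $\beta>0$ be sufficiently small. Suppose that a node with $a=a_-$ has input $\simeq\operatorname{Re}((\chi+\nu)\chi^k)$. For a suitable constant $c$, it has a periodic solution*

$$x(k)\simeq\operatorname{Re}\chi^k+\beta\psi(k),$$

*which is positive when $p$ divides $k$ and negative otherwise.*

**Proof.** Put $x(k)=\operatorname{Re}\chi^k-1+\beta(1+\psi(k)-\psi(0))$. For small $\beta$ it has the stated signs, and $x^+=\beta e$. Hence

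$$x(k+1)+\nu x(k)-\eta x^+(k)\simeq\operatorname{Re}((\chi+\nu)\chi^k),$$

which is the equation of the node for a suitable $c$. □

### 5.3 Proof of Theorem 5.1

*Step 1: the constants.* Put

$$m_K=\max_{|z|=1}\frac{|1+z|}{|z+\nu|^K}.$$

On the unit circle, $(1-\nu)/|z+\nu|<1$ except at $z=-1$, where $|1+z|=0$. By Dini's theorem, $m_K(1-\nu)^K\to0$. Fix a positive integer $K$ with $m_K(1-\nu)^K<1$. By (6), we can then fix a positive integer $J$ with

$$(1+\gamma_*)\big(\gamma_-(1-\nu)\big)^K\big(\gamma_2(1-\sigma)\big)^J<1.$$

For odd $p\ge5$, let $\zeta=\exp(2\pi\mathrm i/p)$ and $\xi=\zeta^{(p-1)/2}$. Both are primitive $p$th roots of unity, and $\xi\notin\{\zeta,\bar\zeta\}$. As $p\to\infty$, we have $\zeta\to1$ and $\xi\to-1$. So for all large odd $p$,

$$\begin{aligned}
\rho_1&:=(1+\gamma_*)\big(\gamma_-|\xi+\nu|\big)^K\big(\gamma_2|\zeta-\sigma|\big)^J<1,\\
\rho_2&:=m_K\,|\xi+\nu|^K\Big(\frac{|\zeta-\sigma|}{1-\sigma}\Big)^J<1,
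\end{aligned}$$

and also

$$|1+\xi|\le\tfrac12,\qquad(\eta-\nu)\nu^{p-1}<1. \tag{8}$$

Fix such a $p$. Fix $\beta>0$ so that Lemma 5.4 applies to $\zeta$ and $\xi$, with both $\beta$ and $2\beta$. One positive integer $\ell$ remains free. The constants in $O(\cdot)$ below do not depend on it.

*Step 2: the periodic orbit.* Let node $0$ be a delay, and put $x_0(k)=\operatorname{Re}((\zeta+\nu)\zeta^k)-3<0$. Attach the following stages in series. Weights that are not specified equal 1.

(a) Two detectors, both with input $x_0$, produce

$$u(k)\simeq\operatorname{Re}\zeta^k+\beta\psi(k),\qquad u'(k)\simeq\operatorname{Re}\zeta^k+2\beta\psi(k).$$

(b) A chain of $\ell$ delays and one summing delay produce $y$ with

$$y(k+1)\simeq u'(k)+\sum_{j=1}^{\ell}\binom{\ell}{j}u(k-j).$$

Then $\hat y(\xi)=\xi^{-1}\beta\hat\psi(\xi)\big(1+(1+\xi^{-1})^\ell\big)$. By (7) and (8), its modulus is at least $\beta|\hat\psi(\xi)|/2>0$.

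(c) A chain of $K\ell$ alternators multiplies this coefficient by $(\xi+\nu)^{-K\ell}$.

(d) A selector produces a sequence $\simeq\operatorname{Re}((\xi+\nu)\xi^k)$. Its weights have sum $\lambda_1=O(|\xi+\nu|^{K\ell})$.

(e) A third detector produces a sequence $\simeq\operatorname{Re}\xi^k+\beta\psi(k)$. Its coefficient at $\zeta$ is $\beta\hat\psi(\zeta)\ne0$.

(f) A chain of $J\ell$ amplifiers multiplies this coefficient by $(\zeta-\sigma)^{-J\ell}$.

(g) A selector, whose last node is $m$, produces

$$x_m(k)\simeq\operatorname{Re}\frac{(\zeta+\nu)\zeta^k}{1-\theta+\theta\zeta^{-1}}.$$

The denominator is nonzero because $\zeta$ is not real. The weights have sum $\lambda_2=O(|\zeta-\sigma|^{J\ell})$.

Now $(1-\theta)x_m(k+1)+\theta x_m(k)\simeq x_0(k+1)$, so a suitable $c_0$ closes the loop. We obtain a $p$-periodic solution of (5) with no zero component. Its least period is $p$, because each detector is positive once per period.

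*Step 3: the eigenvalue bound.* Multiplying the contributions of node $0$ and of stages (a)–(g) gives

$$\Gamma\le\gamma_*\cdot\gamma_-\cdot\gamma_*(1+\gamma_*)^\ell\cdot\gamma_-^{K\ell}\cdot\gamma_*^p\lambda_1\cdot\gamma_-\cdot\gamma_2^{J\ell}\cdot\gamma_*^p\lambda_2=O(\rho_1^\ell).$$

Thus $\Gamma<1$ for large $\ell$.

*Step 4: attraction.* Linearize (5) along the orbit, and let $h_i(k)$ denote the perturbation at node $i$. Each node becomes a scalar linear recursion with periodic slopes. The product of the slopes over one period has modulus less than 1; for the detectors this is (8). Hence the effect of the initial value of a node decays exponentially, and the node maps its input to its output by a bounded causal operator on the square summable sequences.

Let $\mathcal L$ be the operator that carries $h_0$ once around the loop, with zero initial data. We bound its norm stage by stage. A stable time-invariant stage has norm equal to the maximum modulus of its transfer function on the unit circle.

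- The three detectors have the same sign pattern. They therefore act by the same operator $\mathcal D$, which does not depend on $\ell$.
- In particular, the two detectors in (a) have equal responses. Stages (b) and (c) act on this common response with transfer function $z^{-1}(1+z^{-1})^\ell(z+\nu)^{-K\ell}$. Their joint norm is $m_K^\ell$.
- The selectors have norms at most $\lambda_1$ and $\lambda_2$.
- Stage (f) has norm $(1-\sigma)^{-J\ell}$, and the return to node $0$ has norm at most 1.

Consequently,

$$\|\mathcal L\|\le\|\mathcal D\|^2\,m_K^\ell\,\lambda_1\,(1-\sigma)^{-J\ell}\lambda_2=O(\rho_2^\ell).$$

Fix $\ell$ so large that $\Gamma<1$ and $\|\mathcal L\|<1$.

Every solution of the linearized system satisfies $h_0=\mathcal Lh_0+g$, where $g$ comes from the initial data and is square summable. By causality, every finite initial segment of $h_0$ has Euclidean norm at most $\|g\|/(1-\|\mathcal L\|)$. So $h_0$ is square summable, and then so is every $h_i$. All solutions of the linearized system thus tend to zero. The Jacobian of the period map therefore has spectral radius less than 1.

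*Step 5: the equation.* Near the orbit, the period map is affine with spectral radius less than 1. Under small changes of the coefficients, the cycle therefore persists, keeps its signs and remains attracting.

If $\alpha=0$, replace $a_*=\infty$ by a large finite $a$. The slopes of $f_a$ tend to $0$ and $\gamma_a\to1$ as $a\to\infty$, so the cycle and the inequality $\Gamma<1$ survive. In both cases, Lemma 5.2 now provides $A$ and $b$.

Let $\bar x$ be the mean of the points $x(0),\dots,x(p-1)$ of the cycle. Averaging (2) gives

$$A\bar x-b=\frac1p\sum_{k=0}^{p-1}|x(k)|\ge|\bar x|.$$

So every $b'<b$ is strictly feasible. By Lemma 3.2, we may replace $b$ by a regular $b'<b$ that is close enough for the cycle to persist. □

### 5.4 The two thresholds

**Corollary 5.5.** *Fix $0<\tau<1$ and the parameters in (3). Let $A$ range over all $M$-matrices with $q(A)\ge\tau$, and let $b$ range over the regular right-hand sides.*

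*i) Every such equation has an attracting solution if and only if $\delta+\alpha\tau>(1-\tau)/2$.*

*ii) For every such equation almost every orbit is convergent or unbounded if and only if $\delta+\alpha\tau\ge1$.*

**Proof.** Put $d_0=\delta+\alpha\tau$. Since $a_{ii}\ge q(A)\ge\tau$, we have $D_1\ge d_0I$. Sufficiency follows from Theorems 4.1 and 4.2.

For necessity in i), take the scalar equation $\tau x-|x|=-(1+\tau)$, whose right-hand side is regular. At its least solution $-1$, the slope of $\Phi$ is $(d_0-1)/(\tau+d_0)$. This is at most $-1$ when $d_0\le(1-\tau)/2$. The other solution is unstable by Theorem 3.4.

For necessity in ii), the cycle of Theorem 5.1 attracts an open set of initial guesses. Their orbits are bounded and do not converge. □

Substituting $\delta=0$ and $\alpha=(1-\omega)/\omega$ gives the AOR column of the table in Section 1. The range of $\omega$ that excludes attracting cycles is exactly half as long as the range that guarantees local convergence.

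## 6 The test problems revisited

The statements in this section concern exact arithmetic. In [7], the auxiliary matrices are $D_1=0.9(1-\omega)D$ and $L_1=0.8(1-r/\omega)L$. Here $\delta=0$ and $\alpha<1$, so Theorem 5.1 applies to this rule for all $0\le r\le\omega\le1$ with $\omega>0$, and all $\tau\in(0,1)$. The test matrices with $q(A)<1$ are symmetric, however, and behave better.

**Example 6.1.** Examples 6.1 and 6.2 of [7] use five-point matrices of order $n=m^2$ with $m\ge5$. Their smallest eigenvalues are, respectively,

$$1-\cos\frac{\pi}{m+1}\qquad\text{and}\qquad\mu+4-4\cos\frac{\pi}{m+1},\quad\mu\in\{0,-0.5,-0.9\}.$$

All of these lie in $(-1,1)$. For the parameters in Table 1 of [7], the matrix $W$ of Remark 4.3 is strictly diagonally dominant with positive diagonal. So the residual tends to zero along every bounded orbit.

The right-hand sides are built from the solution $x^\circ=(1,2,1,2,\dots)^T$. Let $v>0$ be an eigenvector for $q(A)$. For small $t>0$, the vector $y=x^\circ-tv$ is positive, and

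$$Ay-|y|-b=t(1-q(A))v>0.$$

Hence $x_*<x^\circ$. By Theorem 3.4, the prescribed solution $x^\circ$ is unstable for every choice of the auxiliary matrices.

**Example 6.2.** Ten of the runs in Table 3 of [7] have all diagonal entries of $D_1$ greater than 1. They are the runs with $n\in\{900,1600,10000\}$ and the run with $n=400$, $\mu=0$. Their initial guess $(1,0,1,0,\dots)^T$ is at most $x^\circ$ and differs from it. By induction,

$$x^\circ-x^{(k)}\ge\big(M^{-1}(N-I)\big)^k\big(x^\circ-x^{(0)}\big).$$

The matrix $M^{-1}(N-I)$ is nonnegative, and it is positive wherever $A$ is nonzero. It is therefore primitive, so $x^{(k)}<x^\circ$ for some $k$. This iterate lies below the vector $y$ of Example 6.1 when $t$ is small. By Theorem 4.2, these ten runs converge linearly, and their limit is $x_*$ rather than $x^\circ$.

## 7 Conclusion

For $Ax-|x|=b$ with an $M$-matrix $A$ and a strictly feasible $b$, only the least solution can attract the MTS iteration. We found two exact worst-case thresholds for the auxiliary matrices (3), on the class $q(A)\ge\tau$ with $0<\tau<1$ and regular $b$. The damping needed for local convergence tends to zero as $\tau\to1$. The damping needed to exclude attracting cycles does not decrease at all. The matrices that carry our cycles are large and nonsymmetric, and we have not determined the smallest possible order or the size of the basins.
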